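# Label Noise Linearizes p-Conductance Learning on the Torus for p > d ≥ 3

Claude

*Autonomous unpublished manuscript*

## Abstract

$p$-Conductance learning classifies data by minimizing a graph $p$-energy under a constraint that separates two label measures. We determine the critical exponent for its tolerance to random label noise. Our setting has two classes, uniformly distributed data on the flat torus of dimension $d\ge3$, and $d<p<\infty$, with the number of unlabeled points sent to infinity first. There are $m$ labels per class, each wrong with probability $(1-m^{-\alpha})/2$. For $\alpha<1/d$, the rescaled potential converges to the solution of a $p$-Laplace equation. For $1/d<\alpha<\min\{1/2,2/d\}$, the noise exceeds the signal in 1-Wasserstein distance. The rescaled potential nevertheless converges, and its limit solves the *linear* Poisson equation. For larger $\alpha$, each class is predicted on a nonvanishing expected fraction of every ball. The reason for the linear regime is that the $p$-Laplacian with random point sources has an effective flux law with a nonzero linear part. We prove this by replacing ellipticity with an averaged Poincaré inequality, obtained by moving a single label.

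## 1 Introduction

Graph-based semi-supervised learning extends a few labels to a large dataset along a similarity graph. Harmonic extension (Zhu et al., 2003) degenerates when labels are scarce (Nadler et al., 2009). One remedy is to use a $p$-energy with $p$ larger than the dimension $d$ of the data (see Slepčev & Thorpe, 2019). Another, *Poisson learning*, places the labels in a source term (Calder et al., 2020). *$p$-Conductance learning* combines the two ideas (Anonymous, n.d.; see also Robertson et al., 2025). Anonymous (n.d.) proves a perturbation bound for $p=2$ and asks for a fuller explanation of the method's robustness to scarce and noisy labels.

The available approach to such questions is stability with respect to the source. Bungert et al. (2024) prove Wasserstein stability and continuum limits for Poisson learning. De Filippis et al. (2026) prove uniqueness and weak continuity for equations of $p$-Laplace type with measure data. Results of this kind apply when the normalized noisy source is close to the clean one. If each of $m$ labels per class is wrong with probability $(1-\theta)/2$, the signal has size $\theta$. The two empirical label measures are at Wasserstein distance at least of order $m^{-1/d}$, the spacing between labels. Wasserstein stability therefore gives nothing once $\theta\ll m^{-1/d}$.

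We show that the method works well beyond this point, for a different reason. The $p$-Laplacian has conductivity $|\nabla u|^{p-2}$. Under heavy noise, $\nabla u$ is dominated by the fields between neighboring labels. These fields form a random conducting medium, and the weak signal passes through that medium according to Ohm's law. At large scales, the nonlinear learner then behaves like Poisson learning.

The obstacle is that this medium is degenerate wherever $\nabla u$ vanishes. For uniformly convex energies, Dario et al. (2021) bound the fluctuations caused by a random source, and Armstrong et al. (2021) show that homogenization and linearization commute. Clozeau & Gloria (2021) treat regularized $p$-Laplacians with random coefficients, and identify control of the critical set as the difficulty in removing the regularization. Related random equations occur in planar matching (Ambrosio et al., 2019; Armegioiu et al., 2026). Our argument needs no information about the critical set.

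### 1.1 Our contributions

All results concern two classes, uniform data on the flat torus, and $3\le d<p<\infty$. The unlabeled sample tends to infinity before $m$ does.

**Statistical contributions.** Write $\theta=m^{-\alpha}$ and $\alpha_*=\min\{1/2,2/d\}$. Theorem 3.2 gives the following regimes, and also identifies the limit at $\alpha=1/d$.

- For $\alpha<1/d$, the limit is a $p$-Laplace equation. This is the elementary regime.
- For $1/d<\alpha<\alpha_*$, the limit is the linear Poisson equation, and $p$ affects only a scalar factor.
- For $\alpha>\alpha_*$, the classifier is inconsistent.

In dimensions 3 and 4, no method tolerates a larger exponent. In dimensions $d\ge5$, diffusing the labels strictly increases the tolerated exponent (Remark 3.5).

**Analytic contributions.** For the $p$-Laplacian driven by random signed point masses, we bound the potential with the exponent of the linear equation, up to an arbitrarily small loss (Theorem 3.6). We also construct the effective flux law, with a rate, and prove that it is linear and nondegenerate to first order at the origin (Theorem 3.7).

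**Organization.** Section 2 sets up the model and Section 3 states the results. Section 4 states the estimates behind them, and Section 5 lists open questions. Proofs are in the appendices. Appendix B does not depend on Appendix A.

## 2 Background and Problem Formulation

### 2.1 Preliminaries

Let $\mu,\nu$ be distinct probability measures on a connected weighted graph. The binary $p$-conductance potential is the mean-zero solution of

$$\min_\varphi\ \sum_{\{x,y\}\in E}w_{xy}|\varphi(x)-\varphi(y)|^p\quad\text{subject to}\quad\langle\mu-\nu,\varphi\rangle=1. \tag{1}$$

With two classes, the one-vs-all argmax rule predicts the sign of $\varphi$.

Throughout, $3\le d<p<\infty$, $q=p/(p-1)$, and $\mathbb T=\mathbb R^d/\mathbb Z^d$. We write $\Delta_pv=\operatorname{div}(|\nabla v|^{p-2}\nabla v)$.

### 2.2 The noisy p-conductance framework

Fix distinct bounded probability densities $\mu,\nu$ on $\mathbb T$, and put $f=\mu-\nu$. For $\theta=\theta_m\in[0,1]$, draw independently $m$ positive labels from the density $1-\theta+\theta\mu$ and $m$ negative labels from $1-\theta+\theta\nu$. Let $\mu_m,\nu_m$ be their empirical measures. When $\mu+\nu=2$, each label is drawn from the wrong class with probability $(1-\theta)/2$. This is symmetric mutual contamination in the sense of Scott et al. (2013).

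Let $\varphi_m$ minimize $\int_{\mathbb T}|\nabla\varphi|^p$ among mean-zero functions with $\langle\mu_m-\nu_m,\varphi\rangle=1$. Proposition 3.4 identifies $\varphi_m$ as the limit of (1). It is a positive multiple of the mean-zero solution $U_m$ of

$$-\Delta_pU_m=\mu_m-\nu_m.$$

We denote by $v_p$ and $v_2$ the mean-zero solutions of $-\Delta_pv_p=f$ and $-\Delta v_2=f$.

### 2.3 Microscopic variables

We take $m$ large and put

$$L=m^{1/d},\qquad H=\max\{1,L^{2-d/2}\},\qquad\text{so that}\quad m^{-\alpha_*}=H/L^2.$$

On $\mathbb T_L=\mathbb R^d/L\mathbb Z^d$, labels have spacing of order one. A *cube* is axis-parallel, with side in $[1,L]$. We write $\phi_Q=\operatorname{av}_Q\phi$ for an average over $Q$. Averages and integrals without a domain are over $\mathbb T_L$.

The notation $X\lesssim Y$ means $X\le CY$ with $C$ independent of $m$. The notation $X\preceq Y$ means that $X\le C_\epsilon L^\epsilon Y$ for every $\epsilon>0$.

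A *source* is a measure $b=\sum_{i=1}^{2m}\sigma_i\delta_{x_i}+g\,dx$ on $\mathbb T_L$. Here $m$ of the signs $\sigma_i$ equal $1$, the others equal $-1$, and $g$ is bounded with mean zero. The source is *pure noise* if $g=0$ and the atoms $x_i$ are independent and uniform. For a *tilt* $\xi\in\mathbb R^d$, set

$$\mathcal E(b,\xi)=\max_{u\in W^{1,p}(\mathbb T_L)}\Big\{\langle b,u\rangle-\frac1p\int|\xi+\nabla u|^p\Big\}.$$

Let $u$ be the mean-zero maximizer, $G=\xi+\nabla u$, and $J=|G|^{p-2}G$. Then $-\operatorname{div}J=b$. All estimates are uniform for tilts in a bounded set. For the rescaled labels and $\xi=0$, we have $U_m=L^{-q}u(L\,\cdot)$.

Given a second pair $(b',\xi')$, put

$$w=u'-u,\qquad\omega=(|G|+|G'|)^{p-2},\qquad D=(J'-J)\cdot(G'-G).$$

Since $p>2$,

$$|G'-G|^p\le\omega|G'-G|^2\lesssim D,\qquad|J'-J|^2\lesssim\omega D. \tag{2}$$

Testing the two equations with $w$ gives

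$$\int D=\langle b'-b,w\rangle+(\xi'-\xi)\cdot\int(J'-J). \tag{3}$$

## 3 Theoretical properties of the noisy p-conductance program

**Theorem 3.1** (Linearization by noise (Informal statement)). *In the model of Section 2.2 with $\theta=m^{-\alpha}$, the rescaled potential converges to $v_p$ if $\alpha<1/d$, and to $v_2$ if $1/d<\alpha<\alpha_*$. If $\alpha>\alpha_*$, no fixed classification is recovered.*

The full statement is Theorem 3.2.

### 3.1 Noise thresholds

The map $A$ and the constant $a=a(d,p)>0$ below are those of Theorem 3.7.

**Theorem 3.2** (Phase diagram). *Consider the model of Section 2.2 with $3\le d<p<\infty$. Put $V_m=\theta^{-1}m^{(q-2)/d}U_m$, and let $m\to\infty$.*

*(i) If $\theta m^{1/d}\to\infty$, then $\theta^{-1/(p-1)}U_m\to v_p$ in $W^{1,p}$, in probability.*

*(ii) If $\theta m^{1/d}\to\tau\in(0,\infty)$, then $V_m\to v$ in $L^1$, in probability. Here $v$ is the unique mean-zero function in $W^{1,p}$ with $A(\tau\nabla v)\in L^q$ and $-\operatorname{div}A(\tau\nabla v)=\tau f$.*

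*(iii) If $\theta m^{1/d}\to0$ and $\theta\ge m^{\delta-\alpha_*}$ for some fixed $\delta>0$, then $V_m\to v_2/a$ in $L^1$, in probability.*

*(iv) If $\theta m^{\alpha_*}\to0$, then for every ball $O\subset\mathbb T$ and both signs,*

$$\liminf_{m\to\infty}\ \mathbb E\,|O\cap\{\pm\varphi_m>0\}|>0.$$

In cases (i)–(iii), the predictions therefore converge in measure to the sign of the limit, wherever the limit is nonzero.

**Corollary 3.3.** *Let the classes be the half-tori $\{0<y_1<1/2\}$ and $\{1/2<y_1<1\}$, with $\mu,\nu$ uniform on them, and let $\theta=m^{-\alpha}$. The expected misclassified volume tends to zero if $0\le\alpha<\alpha_*$. It stays bounded away from zero if $\alpha>\alpha_*$.*

The passage to graphs is an adaptation of Slepčev & Thorpe (2019).

**Proposition 3.4** (Geometric graphs). *Fix the $2m$ distinct labeled points and add $n$ independent uniform points. Join points at distance at most $\varepsilon_n$ by edges of weight one, where $(\log n/n)^{1/d}\ll\varepsilon_n\ll n^{-1/p}$. Let $\varphi_{m,n}$ solve (1) for $\mu_m,\nu_m$. Then almost surely $\max_x|\varphi_{m,n}(x)-\varphi_m(x)|\to0$ as $n\to\infty$, the maximum being over all vertices.*

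Theorem 3.2, Corollary 3.3 and Proposition 3.4 are proved in Appendix A.

**Remark 3.5** (The information limit and label diffusion). The $\chi^2$ divergence of the labels from pure noise is at most $(1+C\theta^2)^{2m}-1$. Thus no method can detect the signal if $\theta\sqrt m\to0$, and $\alpha_*$ is optimal for $d=3,4$.

Conversely, suppose $\theta\sqrt m\to\infty$. For $s\le1$,

$$\mathbb E\|e^{s\Delta}(\mu_m-\nu_m-\theta f)\|_2^2\lesssim s^{-d/2}/m.$$

If $s=s_m\to0$ slowly enough, the diffused source divided by $\theta$ converges to $f$ in $L^2$. By (2) and (3), its potential converges to $v_p$. Label diffusion therefore improves the critical exponent exactly when $d\ge5$.

### 3.2 The effective law of pure noise

**Theorem 3.6** (Size of the noise potential). *For pure noise, $\xi$ in a bounded set, and every $x\in\mathbb T_L$, we have $\mathbb E|u(x)|\preceq H$.*

Up to the factor $L^\epsilon$, this is the order that Dario et al. (2021) obtain for uniformly convex lattice energies.

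**Theorem 3.7** (Ohm's law). *For pure noise with tilt $\xi$, let $A_m(\xi)=\mathbb E\operatorname{av}J$. There is a continuous map $A:\mathbb R^d\to\mathbb R^d$ such that, on bounded sets,*

$$|A_m(\xi)-A(\xi)|\preceq H/L,\qquad(A(\xi')-A(\xi))\cdot(\xi'-\xi)\gtrsim|\xi'-\xi|^2.$$

*Moreover, $A(\xi)=a\xi+o(|\xi|)$ as $\xi\to0$, for some $a=a(d,p)\in(0,\infty)$.*

Without the noise, the flux law would be $|\xi|^{p-2}\xi$, whose linear part vanishes. Theorems 3.6 and 3.7 are proved in Appendix A.

## 4 Estimates obtained by moving one label

A random source is *admissible* if:

- its atoms are independent, and their laws add up to at most $C\,dx$;
- $g$ is deterministic, with $|g|\le C$;
- $\mathbb Eb=\operatorname{div}F$ for a field with $|F|\le C$.

Implicit constants may depend on $C$. A *free cloud* consists of $M$ positive and $M$ negative atoms of the source, with $M\ge m/4$, each uniform on $\mathbb T_L$. Two sources *share* a free cloud if it belongs to both and is independent of the collection of all their other atoms.

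### 4.1 Energy bounds

**Lemma 4.1** (Discrepancy). *Let $b$ be a signed sum of independent unit atoms whose laws add up to at most $C\,dx$. Let $d<p_1<\infty$, and let $Q$ be a cube of side $r$. Then*

$$Z_Q(b)=\sup\Big\{\frac1{|Q|}\int_Q\phi\,d(b-\mathbb Eb):\ \operatorname{av}_Q|\nabla\phi|^{p_1}\le1,\ |\phi_Q|\le r\Big\}$$

*satisfies $\mathbb EZ_Q^s\lesssim1$ for every $s\ge1$.*

We take $p_1=p$ unless stated otherwise. Let $K$ be the supremum of

$$1+|b|(B_1(x))+\int_{B_1(x)}|G|^p$$

over all $x$ and over all sources obtained from the given one by moving at most one atom. For two sources, $K$ denotes the sum of the two suprema. Put $\gamma=(p-d)/(p-1)\in(0,1)$.

**Lemma 4.2** (Local energy). *For every source and every $\varrho\le1$,*

$$\int_{B_\varrho(x)}|G|^p\lesssim\varrho^2\int_{B_1(x)}|G|^p+\varrho^\gamma\,|b|(B_1(x))^q. \tag{4}$$

*For an admissible source, $\mathbb E\operatorname{av}|G|^{p+\eta}\lesssim1$ for some $\eta>0$, and $\mathbb EK^s\preceq1$ for every $s\ge1$.*

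By Morrey's inequality, $\sup|u|$, $\int|G|^p$ and $K$ are deterministically at most $L^C$. Events of superpolynomially small probability may therefore be discarded. In particular,

$$\mathbb E[K^CX]\preceq1+\mathbb EX\qquad\text{whenever }0\le X\le L^C. \tag{5}$$

### 4.2 An averaged Poincaré inequality

We probe the potential by the energy of one movable label, in the spirit of particle insertion (Widom, 1963). The force on that label is an integral of the stress tensor of Eshelby (1951). Changes in this tensor are controlled by $D$, even near critical points.

Suppose that atom $i$ belongs to both $b$ and $b'$. Let $\Phi_i(y)$ be the value of $\mathcal E(b',\xi')-\mathcal E(b,\xi)$ when this atom is placed at $y$ in both sources. Let $\varrho_i$ be the minimum of $1$ and the distance from $x_i$ to the other atoms of $b$ and $b'$. The balls $B^i=B_{\varrho_i/2}(x_i)$ are disjoint. Set

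$$\kappa_i=\varrho_i^{-2}\int_{B^i}(1+|G|+|G'|)^p,\qquad D_i=\int_{B^i}(D+g^2+g'^2).$$

**Lemma 4.3** (Force on a label). *The function $\Phi_i$ lies in $W^{1,1}$ and is $C^1$ away from the other atoms. It satisfies*

$$|\nabla\Phi_i(x_i)+\sigma_i(\xi'-\xi)|^2\lesssim\kappa_iD_i. \tag{6}$$

*For every cube $Q$, with the other atoms fixed,*

$$\frac1{|Q|}\int_Q\kappa_i^{d/2}\,dx_i\lesssim K^C. \tag{7}$$

For a single source, let $\mathcal E_i(x)$ and $u_x$ be the energy and the potential when atom $i$ is at $x$. Define

$$\Gamma_i(x,y)=\mathcal E_i(y)-\mathcal E_i(x)-\sigma_i\big(u_x(y)-u_x(x)\big).$$

This function depends only on the other atoms. It is nonnegative, because $u_x$ is a competitor for $\mathcal E_i(y)$. For every probability density $h$,

$$\iint\Gamma_i(x,y)h(x)h(y)\,dx\,dy=\sigma_i\int\Big(u_x(x)-\int u_xh\Big)h(x)\,dx. \tag{8}$$

Write $\Gamma_i(Q)$ for this quantity when $h$ is uniform on $Q$.

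**Lemma 4.4** (Self-interaction). *Let $b$ be admissible with a free cloud $b_{\rm fr}$. Let $\mathcal F$ be a $\sigma$-field that is independent of the cloud and determines all other atoms. For every atom $i$ and every cube $Q$,*

$$\mathbb E\,\Gamma_i(\mathbb T_L)\lesssim1,\qquad\mathbb E[\Gamma_i(Q)\mid\mathcal F]\lesssim\mathbb E[(1+Z_Q(b_{\rm fr}))K\mid\mathcal F].$$

The next result replaces uniform ellipticity. We write $Q^+$ for the 1-neighborhood of $Q$.

**Proposition 4.5** (Averaged Poincaré inequality). *Let $b,b'$ be admissible and share a free cloud.*

*(a) If $g=g'=0$, there are $s=s(d,p)>1$ and a random mean-zero function $\Psi$ such that*

$$\mathbb E\operatorname{av}|w-\Psi|\lesssim1,\qquad\big(\mathbb E\operatorname{av}|\nabla\Psi+\xi'-\xi|^s\big)^{1/s}\lesssim(\mathbb E\operatorname{av}D)^{1/2}.$$

*(b) If $\xi=\xi'$ and $Q$ is a cube of side $r$, then*

$$\mathbb E\operatorname{av}_Q|w-w_Q|\preceq1+r^{1-d/2}\Big(\mathbb E\int_{Q^+}(D+g^2+g'^2)\Big)^{1/2}.$$

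**Proposition 4.6** (Concentration of averages). *Let $b$ be admissible, with $g=0$ and a free cloud. Let $\mathcal S$ be a set of atoms, possibly including free ones. Suppose that each of them is distributed on a cube of side $r$, with density comparable to $r^{-d}$ throughout that cube. Let $\mathbb E_{\mathcal S}$ denote integration over these atoms. For every cube $Q$ of side $R$,*

$$\mathbb E|u_Q-\mathbb E_{\mathcal S}u_Q|\preceq1+rR^{1-d/2}.$$

The results of this section are proved in Appendix B.

## 5 Future directions

1. Does the linear regime persist for nonuniform data or for $p\le d$? We use uniformity to compare with an exactly stationary noise field. We use $p>d$ for the finite energy of point masses and for (7).
2. What happens at $\alpha=\alpha_*$, and how many unlabeled points suffice for a given $m$? Our results leave both questions open.

## Broader Impact Statement

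This work is theoretical. Its guarantees concern independent random label errors in an idealized model, and do not cover adversarial or systematic errors.

## References

M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

L. Ambrosio, F. Stra, and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields*, 173, 2019.

Anonymous. Graph-based semi-supervised learning via $p$-conductances. Manuscript under review, n.d.

V. Armegioiu, M. Goldman, F. Grotto, and D. Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717, 2026.

S. Armstrong, S. Ferguson, and T. Kuusi. Homogenization, linearization, and large-scale regularity for nonlinear elliptic equations. *Comm. Pure Appl. Math.*, 74, 2021.

L. Boccardo and T. Gallouët. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.*, 87, 1989.

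L. Bungert, J. Calder, M. Mihailescu, K. Houssou, and A. Yuan. Convergence rates for Poisson learning to a Poisson equation with measure data. arXiv:2407.06783, 2024.

J. Calder, B. Cook, M. Thorpe, and D. Slepčev. Poisson learning: Graph based semi-supervised learning at very low label rates. In *ICML*, 2020.

N. Clozeau and A. Gloria. Quantitative nonlinear homogenization: control of oscillations. arXiv:2104.04263, 2021.

P. Dario, M. Harel, and R. Peled. Random-field random surfaces. arXiv:2101.02199, 2021.

C. De Filippis, T. Kuusi, and G. Mingione. SOLA are unique. arXiv:2612.27173, 2026.

E. DiBenedetto and J. Manfredi. On the higher integrability of the gradient of weak solutions of certain degenerate elliptic systems. *Amer. J. Math.*, 115, 1993.

J. D. Eshelby. The force on an elastic singularity. *Philos. Trans. Roy. Soc. A*, 244, 1951.

N. García Trillos and D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.*, 67, 2015.

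T. Iwaniec. Projections onto gradient fields and $L^p$-estimates for degenerated elliptic operators. *Studia Math.*, 75, 1983.

G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

F. Murat and L. Tartar. H-convergence. In *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser, 1997.

B. Nadler, N. Srebro, and X. Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. In *NIPS*, 2009.

S. Robertson, C. Holtz, Z. Wan, G. Mishne, and A. Cloninger. Robust graph-based semi-supervised learning via $p$-conductances. arXiv:2502.08873, 2025.

C. Scott, G. Blanchard, and G. Handy. Classification with asymmetric label noise: Consistency and maximal denoising. In *COLT*, 2013.

D. Slepčev and M. Thorpe. Analysis of $p$-Laplacian regularization in semisupervised learning. *SIAM J. Math. Anal.*, 51, 2019.

K. Uhlenbeck. Regularity for a class of non-linear elliptic systems. *Acta Math.*, 138, 1977.

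B. Widom. Some topics in the theory of fluids. *J. Chem. Phys.*, 39, 1963.

X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.

## A Proofs from Section 3

**Proof of Theorem 3.6.** Split the atoms into two groups, with $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ atoms of each sign. Let $\mathbb E_1,\mathbb E_2$ denote integration over the two groups. Translation invariance gives $\mathbb Eu=0$ and $\mathbb E|u(x)|=\mathbb E\operatorname{av}|u|$. Thus

$$u=(u-\mathbb E_2u)+\mathbb E_2(u-\mathbb E_1u).$$

The argument below applies with the groups in either order. It is therefore enough to show $\|u\|_*\preceq H$, where

$$\|v\|_*=\mathbb E\operatorname{av}\big|v-\mathbb E[v\mid\text{first group}]\big|.$$

We keep the first group as a free cloud. We balance the second group on dyadic cubes, an idea familiar from matching (Ajtai et al., 1984).

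*Step 1: balanced sources.* Let $r_j=2^{-j}L$ for $0\le j\le k$, where $r_k\in[1,2)$. Let $P_j$ average over the dyadic cubes of side $r_j$. Assign to $\mathbb T_L$ the number of positive atoms in the second group. Recursively divide the integer $n_Q$ assigned to a cube $Q$ among its children, so that the parts differ by at most one. Then $n_Q\le|Q|+2$.

Let $b_j$ consist of the first group together with $n_Q$ independent uniform atoms of each sign in every cube $Q$ of level $j$. This source is admissible, and $b_0$ is pure noise. Call its potential $u_j$. By Proposition 4.6,

$$\|P_ju_j\|_*\preceq1+r_j^{2-d/2}\le2H. \tag{9}$$

*Step 2: consecutive levels.* Put $b=b_j$, $b'=b_{j+1}$ and $r=r_j$. We couple their second groups independently of the first. First sample the numbers of second-group atoms of $b$, of each sign, in each cube $Q'$ of level $j+1$. Then, for each cube $Q'$ and each sign, let both sources use initial segments of one independent uniform sequence in $Q'$.

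Let $N_{Q'}$ count the unshared atoms in $Q'$. By Hoeffding's inequality, $\max_{Q'}N_{Q'}\le L^\epsilon r^{d/2}$ outside an event of superpolynomially small probability.

The measure $b'-b$ has zero mass on every cube of level $j$. Hence (3) gives

$$\int D=\langle b'-b,\,w-P_{j+1}w\rangle+\langle b'-b,\,P_{j+1}w-P_jw\rangle.$$

Outside the exceptional event, the second term is at most $CL^\epsilon r^{-d/2}\int|w-P_jw|$.

In the first term, average the contribution of an unshared atom $i$ over its position in $Q'$. The potential of the source not containing $i$ contributes zero. By (8), the other potential contributes $\Gamma_i(Q')$, computed in the source that contains $i$. By Lemma 4.4, the expectation of the first term is at most

$$C\sum_{Q'}\mathbb E\big[N_{Q'}(1+Z_{Q'}(b_{\rm fr}))K\big]\preceq m\,r^{-d/2}.$$

Put $X=\mathbb E\operatorname{av}D$ and $Y=\mathbb E\operatorname{av}|w-P_jw|$. We have shown that $X\preceq r^{-d/2}(1+Y)$. Averaging Proposition 4.5(b) over the cubes of level $j$ gives $Y\preceq1+rX^{1/2}$. Together these imply

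$$Y\preceq1+r^{2-d/2}\le2H.$$

*Step 3: summation.* Since $P_j=P_jP_{j+1}$ and $P_j$ contracts $L^1$,

$$\|u_j\|_*\le\|u_{j+1}\|_*+2Y+\|P_ju_j\|_*+\|P_{j+1}u_{j+1}\|_*.$$

At the last level, $\|u_k\|_*\le\|P_ku_k\|_*+C\,\mathbb E\operatorname{av}|\nabla u_k|\preceq1$. Summing over the $O(\log L)$ levels and using (9) gives $\|u_0\|_*\preceq H$. □

**Proof of Theorem 3.7.** *Step 1: convergence.* Let $m\le m'\le2m$, and regard a ball $B$ of radius $L/4$ as a subset of both tori. For each sign, the numbers of atoms in $B$ are binomial with the same mean $|B|$. We can therefore couple the two pure noise sources so that they differ in $B$ by $N$ atoms, with $\mathbb EN\lesssim L^{d/2}$. Use the same tilt for both, and define $w,\omega,D$ on $B$.

Take a cutoff $0\le\zeta\le1$ supported in $B$, with $\int\zeta\gtrsim L^d$ and $|\nabla\zeta|\lesssim1/L$. Put $Y=\int\zeta|J'-J|$. In the manner of Boccardo & Gallouët (1989), test the difference of the equations with $\zeta^2\operatorname{sgn}(w)\log(1+|w|/H)$. Since $|w|\le L^C$, this gives

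$$\int\frac{\zeta^2D}{H+|w|}\lesssim(N+Y/L)\log L.$$

On a unit ball, the integral of $\omega$ and the oscillations of $u,u'$ are at most $CK$. Theorem 3.6 and (5) then give $\mathbb E\int_B\omega\,(H+|w|)\preceq L^dH$. By (2) and the Cauchy–Schwarz inequality,

$$(\mathbb EY)^2\preceq\big(L^{d/2}+\mathbb EY/L\big)L^dH.$$

Since $L^{d/2}\le L^{d-2}H$, it follows that $\mathbb EY\preceq L^{d-1}H$.

By translation invariance, $\mathbb EJ(x)=A_m(\xi)$ and $\mathbb EJ'(x)=A_{m'}(\xi)$ almost everywhere. Hence $|A_m-A_{m'}|\preceq H/L\le L^{-1/2}$. Summing over successive doublings of $m$ gives the limit $A$ and the stated rate. Each $A_m$ is continuous, so $A$ is continuous.

*Step 2: monotonicity.* Apply Proposition 4.5(a) with $b=b'$. Since $\nabla\Psi$ has mean zero, (3) gives

$$|\xi'-\xi|^2\lesssim\mathbb E\operatorname{av}D=(A_m(\xi')-A_m(\xi))\cdot(\xi'-\xi). \tag{10}$$

This inequality passes to the limit.

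*Step 3: a variational formula.* The convex function $\Lambda_m(\xi)=m^{-1}\mathbb E[\mathcal E(b,0)-\mathcal E(b,\xi)]$ has gradient $A_m$. It therefore converges to a convex function $\Lambda$ with $\nabla\Lambda=A$. The symmetry $b\mapsto-b$ gives $A_m(0)=0$.

Let $G_\xi$ be the field for tilt $\xi$, evaluated at one independent uniform point. Put $X_\xi=G_\xi-G_0$ and

$$\beta(X)=\tfrac1p|G_0+X|^p-\tfrac1p|G_0|^p-|G_0|^{p-2}G_0\cdot X.$$

Then $\beta(X)$ is comparable to $(|G_0|+|X|)^{p-2}|X|^2$.

A finite combination $X=\sum_jc_jX_{\xi_j}$ has mean $\xi=\sum_jc_j\xi_j$. Writing $u_\xi$ for the potential with tilt $\xi$, use $u_0+\sum_jc_j(u_{\xi_j}-u_0)$ as a competitor for $\mathcal E(b,\xi)$. The equation for $u_0$ and the identity $A_m(0)=0$ give $\Lambda_m(\xi)\le\mathbb E\beta(X)$, with equality when $X=X_\xi$.

By Lemma 4.2, the joint laws of $(G_\xi)_{\xi\in\mathbb Q^d}$ converge along a subsequence, and their $p$-th powers are uniformly integrable. We now work with the limit variables. Let $\mathcal V\subset L^p$ be the linear span of the $X_\xi$. Then

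$$\Lambda(\mathbb EX)\le\mathbb E\beta(X)\quad(X\in\mathcal V),\qquad\Lambda(\xi)=\mathbb E\beta(X_\xi)\quad(\xi\in\mathbb Q^d). \tag{11}$$

*Step 4: linear response.* Let $\mathbf M$ be the Hessian of $\frac1p|\cdot|^p$ at $G_0$, and set

$$\mathcal Q(e)=\inf\big\{\tfrac12\mathbb E|\mathbf M^{1/2}X|^2:\ X\in\mathcal V,\ \mathbb EX=e\big\}.$$

As the square of a quotient of a Hilbert seminorm, this is a finite quadratic form on $\mathbb R^d$. By (11) and dominated convergence, $\limsup_{s\to0}\Lambda(se)/s^2\le\mathcal Q(e)$.

For the reverse bound, take rational $e$ and rational $s_k\downarrow0$, and put $Y_k=X_{s_ke}/s_k$. The upper bound and (11) show that $\mathbf M^{1/2}Y_k$ is bounded in $L^2$ and that $s_kY_k\to0$ in $L^p$. Along a subsequence, $\mathbf M^{1/2}Y_k$ converges weakly in $L^2$ to some $Y_\infty$. Every convex combination of the $Y_k$ has mean $e$. Mazur's lemma therefore gives $\frac12\mathbb E|Y_\infty|^2\ge\mathcal Q(e)$.

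Fix a small $\epsilon>0$. On the event $\Omega_k=\{|s_kY_k|\le\epsilon|G_0|\}\cup\{G_0=0\}$, Taylor's formula gives

$$s_k^{-2}\beta(s_kY_k)\ge\tfrac12(1-C\epsilon)|\mathbf M^{1/2}Y_k|^2.$$

Since $\mathbb P(\Omega_k)\to1$, the variables $1_{\Omega_k}\mathbf M^{1/2}Y_k$ also converge weakly to $Y_\infty$. Hence $\liminf\Lambda(s_ke)/s_k^2\ge(1-C\epsilon)\mathcal Q(e)$.

Thus $\Lambda(se)/s^2\to\mathcal Q(e)$ for every rational $e$. These functions of $e$ are convex and differentiable, so they and their gradients converge locally uniformly. This gives $A(\xi)=\nabla\mathcal Q(\xi)+o(|\xi|)$. Invariance under coordinate permutations and reflections forces $\mathcal Q(e)=a|e|^2/2$. Step 2 gives $a>0$. □

To prove Theorem 3.2, we couple the labels to pure noise. For $\theta\le1/2$, declare each atom *informative* independently with probability $2\theta$. An informative atom has density $h_i=(1+\mu(\cdot/L))/(2m)$ or $h_i=(1+\nu(\cdot/L))/(2m)$, according to its sign. The other atoms are uniform. This reproduces the model of Section 2.2.

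Condition on the set $I$ of informative atoms, and let $n_\pm$ be the number of each sign in $I$. The label source $b$ satisfies

$$\mathbb Eb(L\,\cdot)=\frac{n_+}{2m}(\mu-1)-\frac{n_-}{2m}(\nu-1). \tag{12}$$

Replace each informative atom $x_i$ by an independent uniform atom $x_i^0$. This gives a pure noise source $b^0$. Let $u,u^0$ be the potentials with zero tilt, let $w=u-u^0$, and define $D$ for this pair.

**Lemma A.1.** *Suppose that $|I|\le\bar\theta m$ with $\bar\theta\lesssim1/L$. Then $b$ and $b^0$ are admissible and share a free cloud, and*

$$\mathbb E\operatorname{av}D\lesssim\bar\theta+(\bar\theta L)^2,\qquad\mathbb E\operatorname{av}|w|\lesssim1+L(\mathbb E\operatorname{av}D)^{1/2}.$$

**Proof of Lemma A.1.** By (12), the field $\nabla\Delta^{-1}\mathbb Eb$ is bounded by $C\bar\theta L$. This gives admissibility, and the atoms outside $I$ contain a shared free cloud. The second estimate follows from Proposition 4.5(a) and Poincaré's inequality.

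By (3), $\int D=\sum_{i\in I}\sigma_i(w(x_i)-w(x_i^0))$. The potential $u^0$ does not depend on $x_i$, and $u$ does not depend on $x_i^0$. By (8), the $i$-th term has expectation

$$\sigma_i\,\mathbb E\int h_iw+\mathbb E\iint\Gamma_i(x,y)h_i(x)h_i(y)\,dx\,dy+\mathbb E\,\Gamma_i^0(\mathbb T_L),$$

where $\Gamma_i^0$ refers to $b^0$. Since $h_i\lesssim1/m$ and $\Gamma_i\ge0$, Lemma 4.4 bounds this by $C(1+\mathbb E\operatorname{av}|w|)$. Thus $X=\mathbb E\operatorname{av}D$ satisfies $X\lesssim\bar\theta(1+LX^{1/2})$, which gives the first estimate. □

**Proof of Theorem 3.2(i).** After rescaling, Lemma 4.1 gives $\mathbb E\|\mu_m-\nu_m-\theta f\|_{W^{-1,q}(\mathbb T)}\lesssim1/L$. Hence $\theta^{-1}(\mu_m-\nu_m)\to f$ in $W^{-1,q}$, in probability. By (2) and (3), the solution map is continuous from $W^{-1,q}$ to $W^{1,p}$. □

**Proof of Theorem 3.2(ii) and (iii).** Put $t=\theta L$, so that $t\to\tau\in[0,\infty)$ and $V_m=u(L\,\cdot)/(tL)$. In both cases,

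$$tL\ge L^cH\qquad\text{for some fixed }c>0. \tag{13}$$

Define $A^\tau(e)=A(\tau e)/\tau$ if $\tau>0$, and $A^0(e)=ae$. By Theorem 3.7 and (13), $A_m(te)/t\to A^\tau(e)$ for every $e$.

Since $\theta m\to\infty$, we have $n_\pm/(2\theta m)\to1$ in probability. It suffices to prove convergence in mean for every deterministic sequence of sets $I$ with $n_\pm/(2\theta m)\to1$. By (13), $\theta\le t^2$, so Lemma A.1 gives $\mathbb E\operatorname{av}D\lesssim t^2$.

*Step 1: compactness.* By Proposition 4.5(a), $V_m$ differs by $o(1)$ in $L^1(\mathbb P\otimes dy)$ from a function whose gradient is bounded in $L^s(\mathbb P\otimes dy)$, with $s>1$. Let $P_j$ average over the dyadic cubes of side $2^{-j}$ in $\mathbb T$. Then

$$\mathbb E\|V_m-P_jV_m\|_1\le C2^{-j}+o(1).$$

Apply Proposition 4.6 with $\mathcal S$ the set of all atoms and $r=L$. By (13), $\mathbb E\|P_j(V_m-\mathbb EV_m)\|_1\to0$ for each fixed $j$. Hence $\mathbb E\|V_m-\mathbb EV_m\|_1\to0$. By Rellich's theorem, along a subsequence $\mathbb E\|V_m-v\|_1\to0$ for a deterministic mean-zero $v\in W^{1,s}(\mathbb T)$.

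*Step 2: fluxes.* Fix $e\in\mathbb R^d$, and let $u^e,J^e$ correspond to the source $b^0$ with tilt $te$. Put

$$j_m=t^{-1}(J-J^0)(L\,\cdot),\qquad j_m^e=t^{-1}(J^e-J^0)(L\,\cdot).$$

For any pair of admissible sources, (2), Hölder's inequality and Lemma 4.2 give

$$\big(\mathbb E\operatorname{av}|J'-J|^q\big)^{1/q}\lesssim(\mathbb E\operatorname{av}D)^{1/2}.$$

For the pair of tilts $0$ and $te$, (10) gives $\mathbb E\operatorname{av}D=te\cdot A_m(te)\lesssim t^2$. Thus $j_m$ and $j_m^e$ are bounded in $L^q(\mathbb P\otimes dy)$.

By translation invariance, $\mathbb Ej_m^e=A_m(te)/t\to A^\tau(e)$. Along a further subsequence, $\mathbb Ej_m$ converges weakly in $L^q$ to some $j$. By (12), $-\operatorname{div}j=f$.

*Step 3: identification.* We use oscillating test functions (Murat & Tartar, 1997) and the monotonicity argument of Minty (1962). On a small ball in $\mathbb T$, put

$$z_m(y)=V_m(y)-e\cdot y-\frac{u^e(Ly)}{tL},\qquad z(y)=v(y)-e\cdot y.$$

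Theorem 3.6 and (13) give $z_m\to z$ in $L^1(\mathbb P\otimes dy)$. Monotonicity gives $(j_m-j_m^e)\cdot\nabla z_m\ge0$.

Let $\zeta\ge0$ be smooth and supported in the ball. Let $T$ be bounded, increasing, smooth and Lipschitz. Testing the difference of the equations with $\zeta T(z_m)$ gives

$$\int_{\mathbb T}T(z_m)(j_m-j_m^e)\cdot\nabla\zeta\le\frac{\|T\|_\infty}{\theta m}\sum_{i\in I}\big(\zeta(x_i/L)+\zeta(x_i^0/L)\big).$$

Now $T(z_m)\to T(z)$ in $L^p(\mathbb P\otimes dy)$, and $T(z)$ is deterministic. Taking expectations and passing to the limit,

$$\int_{\mathbb T}T(z)\,(j-A^\tau(e))\cdot\nabla\zeta\le C\|T\|_\infty\int_{\mathbb T}\zeta. \tag{14}$$

Almost every $y_0$ is both a Lebesgue point of $j$ and a point of $L^1$-differentiability of $v$. Fix such a point and a nonzero smooth bump $\zeta_0\ge0$. In (14), take $T(\cdot)=\arctan((\cdot-z(y_0))/\lambda)$ and $\zeta=\zeta_0((\cdot-y_0)/\lambda)$. Divide by $\lambda^{d-1}$ and let $\lambda\downarrow0$. We obtain

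$$\int_{\mathbb R^d}\arctan\big((\nabla v(y_0)-e)\cdot y\big)\,(j(y_0)-A^\tau(e))\cdot\nabla\zeta_0(y)\,dy\le0.$$

Integration by parts gives

$$(j(y_0)-A^\tau(e))\cdot(\nabla v(y_0)-e)\ge0\qquad\text{for every }e.$$

Let $e$ approach $\nabla v(y_0)$ from each direction. Continuity of $A^\tau$ gives $j(y_0)=A^\tau(\nabla v(y_0))$.

If $\tau=0$, then $-a\Delta v=f$ in distributions, so $v=v_2/a$. If $\tau>0$, Lemma 4.2 gives $v\in W^{1,p}$, and strict monotonicity of $A$ gives uniqueness in the stated class. In either case the limit does not depend on the subsequence. □

**Proof of Theorem 3.2(iv).** If $d=3$, the $\chi^2$ bound in Remark 3.5 reduces the claim to $\theta=0$. We may therefore assume in every dimension that $\theta L^2\to0$. Then $|I|\le mL^{-2}$ with probability tending to one, and we condition on such a set $I$. Lemma A.1 and (2) give

$$\mathbb E\operatorname{av}|w|\lesssim1,\qquad\mathbb E\operatorname{av}|\nabla w|^p\lesssim L^{-2}.$$

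Let $O'$ be the ball concentric with $O$ of half its radius. Let $x$ be independent and uniform on $LO'$. Choose a fixed $h\ge1$ with $\mathbb P(|w(x)|>h)\le0.1$ for all large $m$. By Morrey's inequality, for every fixed $R$,

$$\mathbb P\Big(\sup_{B_{R+1}(x)}|w|\le2h\Big)\ge0.9-o(1).$$

Call a ball $B_3(y)$ *charged* if it contains exactly $N$ atoms of $b^0$, all positive and all in $B_1(y)$. Suppose that $|u^0|\le4h$ on a charged ball. Testing the equation with a cutoff, and then using Caccioppoli's inequality, gives

$$N^q\lesssim\int_{B_2(y)}|\nabla u^0|^p\lesssim h^p+hN.$$

Fix $N$ so large that this is impossible.

The positive and negative atoms of $b^0$ converge locally to independent Poisson processes. For a large fixed $R$ and all large $m$, the ball $B_R(x)$ therefore contains a charged ball with probability at least $0.9$. Since $u^0$ and $-u^0$ have the same law,

$$\mathbb P\Big(\sup_{B_R(x)}u^0>4h\Big)\ge0.45.$$

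By Lemma 4.2 and Morrey's inequality, the $C^{1-d/p}$ seminorm of $u^0$ on $B_{R+1}(x)$ is below a fixed constant with probability at least $0.9$. Thus, with probability at least $0.25-o(1)$, the function $u=u^0+w$ is positive on a subset of $B_{R+1}(x)$ of fixed positive volume. Fubini's theorem gives $\mathbb E|LO\cap\{u>0\}|\gtrsim L^d$. The argument for $\{u<0\}$ is the same. □

**Proof of Corollary 3.3.** For $\alpha>\alpha_*$, apply Theorem 3.2(iv) to a ball inside one class. For $\alpha<\alpha_*$, one of (i)–(iii) applies. By uniqueness, its limit $v$ depends only on $y_1$ and satisfies $v(-y)=-v(y)$. Hence $v$ vanishes at $y_1=0$ and $y_1=1/2$. The flux law is strictly monotone and $f>0$ on the first class, so $v$ is strictly concave in $y_1$ there. Thus $v$ is positive on the first class and negative on the second. □

**Proof of Proposition 3.4.** By García Trillos & Slepčev (2015), almost surely and for large $n$ there is a partition of $\mathbb T$ into $n$ sets of volume $1/n$ with the following property. Each set lies within distance $\delta_n\lesssim(\log n/n)^{1/d}$ of its own unlabeled vertex. Let $\tilde\phi$ be the resulting piecewise constant extension of a vertex function $\phi$. With $\varepsilon=\varepsilon_n$,

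$$F_n(\phi):=\frac1{n^2\varepsilon^{d+p}}\sum_{|x-y|\le\varepsilon}|\phi(x)-\phi(y)|^p\ \ge\ \frac1{\varepsilon^{d+p}}\iint_{|x-y|\le\varepsilon-2\delta_n}|\tilde\phi(x)-\tilde\phi(y)|^p.$$

For smooth $\phi$, the same partition shows that $F_n(\phi)\to c\int_{\mathbb T}|\nabla\phi|^p$, where $c=\int_{B_1}|y_1|^p\,dy$. Smooth feasible functions are dense among feasible functions. Hence $\limsup F_n(\varphi_{m,n})\le c\int_{\mathbb T}|\nabla\varphi_m|^p$.

Let $\psi_n$ be the mollification of $\tilde\varphi_{m,n}$ at scale $\varepsilon/4$. The displayed inequality bounds $\nabla\psi_n$ in $L^p$. At every vertex, labeled or not, Jensen's inequality gives

$$|\varphi_{m,n}(x)-\psi_n(x)|^p\lesssim n\varepsilon^pF_n(\varphi_{m,n})\to0.$$

By Morrey's inequality, along a subsequence $\psi_n$ and $\tilde\varphi_{m,n}$ converge uniformly to a feasible mean-zero function $\psi$.

Convolution with a fixed mollifier does not increase the double integral above. Taylor expansion, followed by removal of the mollifier, gives $c\int_{\mathbb T}|\nabla\psi|^p\le\liminf F_n(\varphi_{m,n})$. Uniqueness of the minimizer gives $\psi=\varphi_m$. □

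## B Proofs from Section 4

**Proof of Lemma 4.1.** Put $\tilde b=b-\mathbb Eb$ and $q_1=p_1/(p_1-1)$. Let $P_j$ average over the dyadic subcubes $Q'$ of $Q$ of side $r_j=2^{-j}r$, for $0\le j\le k$, where $r_k\in[1,2)$. Put $P_{-1}=0$.

For $\phi$ as in the statement, $(\operatorname{av}_Q|(P_j-P_{j-1})\phi|^{p_1})^{1/p_1}\lesssim r_j$. By Hölder's inequality, this component of $\phi$ contributes to $Z_Q$ at most

$$Cr_j\Big(2^{-jd}\sum_{Q'}\big|\tilde b(Q')/|Q'|\big|^{q_1}\Big)^{1/q_1}.$$

By Rosenthal's inequality, every $L^s(\mathbb P)$ norm of this bound is $O(r_j^{1-d/2})$. These norms have a bounded sum because $d\ge3$.

On the smallest cubes, Morrey's inequality gives $\sup_{Q'}|\phi-P_k\phi|\lesssim\|\nabla\phi\|_{L^{p_1}(Q')}$. The remainder therefore contributes at most $C(2^{-kd}\sum_{Q'}|\tilde b|(Q')^{q_1})^{1/q_1}$, which has bounded moments. □

**Proof of Lemma 4.2.** We use two classical estimates. First, a $p$-harmonic function $h$ satisfies $\sup_{B_{r/2}}|\nabla h|^p\lesssim\operatorname{av}_{B_r}|\nabla h|^p$ (Uhlenbeck, 1977). Second, if $v\in W^{1,p}_{\rm loc}$ solves $\Delta_pv=\operatorname{div}F$, then for $s>1$,

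$$\operatorname{av}_{B_R}|\nabla v|^{sp}\lesssim\big(\operatorname{av}_{B_{2R}}|\nabla v|^p\big)^s+\operatorname{av}_{B_{2R}}|F|^{sq} \tag{15}$$

(Iwaniec, 1983; DiBenedetto & Manfredi, 1993).

*Small scales.* On $B_r=B_r(x)$, let $h$ be $p$-harmonic with the boundary values of $u(y)+\xi\cdot y$. Then $\int_{B_r}|\nabla h|^p\le\int_{B_r}|G|^p$. By (2), $\int_{B_r}|G-\nabla h|^p\lesssim\|b\|^q_{W^{-1,q}(B_r)}$, where the norm is dual to $\|\nabla\phi\|_p$ on $W_0^{1,p}(B_r)$. Hence $e(r)=\operatorname{av}_{B_r}|G|^p$ satisfies, for $0<\lambda\le1/2$,

$$e(\lambda r)\le C_1e(r)+C_\lambda r^{-d}\|b\|^q_{W^{-1,q}(B_r)}, \tag{16}$$

with $C_1$ independent of $\lambda$.

For $r\le1$, Morrey's inequality bounds the last term by $C_\lambda|b|(B_1)^qr^{\gamma-d}$. Choose $\lambda$ with $C_1\le1/\lambda$ and iterate. Since $d-\gamma>1$,

$$e(\varrho)\lesssim\varrho^{-1}e(1)+\varrho^{\gamma-d}|b|(B_1)^q.$$

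This implies (4), because $d-1\ge2$.

*Global bounds.* For admissible $b$, testing with $u$ gives

$$\operatorname{av}|G|^p\lesssim(1+Z_{\mathbb T_L}(b))^q. \tag{17}$$

By Morrey's inequality, the same bound, with the original $Z_{\mathbb T_L}(b)$, holds after one atom is moved.

Next apply Lemma 4.1 with $d<p_1<p$. By duality, $b=\operatorname{div}F$ for a field such that $\operatorname{av}|F|^{q_1}$ has bounded moments, where $q_1>q$. Apply (15) to the periodic extensions, with $s=q_1/q$. Together with (17), this gives the bound on $\mathbb E\operatorname{av}|G|^{p+\eta}$.

*Intermediate scales.* For $1\le r\le L/4$, the last term of (16) is at most $C_\lambda(1+Z_Q(b))^q$, where $Q$ is the cube circumscribed about $B_r$. This too remains true after one atom is moved, since $r^{\gamma-d}\le1$.

Given $\epsilon>0$, choose $\lambda$ with $C_1\le\lambda^{-\epsilon}$. At each point of a 1-net of size $O(m)$, iterate (16) from radius $L/4$ down to a radius in $[2,2/\lambda)$. Using (17), we obtain

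$$K\le C_\epsilon L^\epsilon\Big(1+\max_QZ_Q(b)\Big)^q+\max_x|b|(B_2(x)).$$

Both maxima are over polynomially many random variables with bounded moments of all orders. Hence $\mathbb EK^s\preceq1$. □

**Proof of Lemma 4.3.** Since $p>d$, the map $x\mapsto\delta_x$ is continuous in $W^{-1,q}$. Thus $\mathcal E_i(x)$ and $u_x\in W^{1,p}$ depend continuously on $x$.

Take a smooth cutoff $0\le\chi\le1$ supported in $B^i$, equal to one near $x_i$, with $|\nabla\chi|\lesssim1/\varrho_i$. For $x$ near $x_i$ and a small vector $h$, compose $u_x(y)+\xi\cdot y$ with $(\mathrm{id}+\chi h)^{-1}$, and then subtract $\xi\cdot y$. The result agrees with $u_x$ outside $B^i$, and its value at $x+h$ is $u_x(x)-\xi\cdot h$. Use it as a competitor for $\mathcal E_i(x+h)$. A change of variables gives

$$\mathcal E_i(x+h)\ge\mathcal E_i(x)+h\cdot\mathbf F(x)-o(|h|),$$

uniformly for $x$ near $x_i$, where

$$\mathbf F(x)=-\sigma_i\xi+\int S(G)\nabla\chi-\int g\chi G,\qquad S(G)=|G|^{p-2}G\otimes G-\tfrac1p|G|^p\,\mathrm{Id}.$$

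Here $G$ is computed with the atom at $x$. The map $\mathbf F$ is continuous. Exchanging $x$ and $x+h$ therefore shows that $\nabla\mathcal E_i=\mathbf F$.

By (2),

$$|S(G')-S(G)|\lesssim(|G|+|G'|)^{p-1}|G'-G|\lesssim(|G|+|G'|)^{p/2}D^{1/2}.$$

Subtracting the formulas for the two sources and applying the Cauchy–Schwarz inequality gives (6).

Put $N_i=(|b|+|b'|)(B_1(x_i))$. By (4),

$$\kappa_i\lesssim\int_{B_1(x_i)}(1+|G|+|G'|)^p+N_i^q\varrho_i^{\gamma-2}\lesssim K^q\varrho_i^{\gamma-2}. \tag{18}$$

By the definition of $K$, the last bound holds for every position of atom $i$. At most $CK|Q|$ atoms lie in $Q^+$, and $(2-\gamma)d/2<d$. Integration gives (7).

Finally, $\Phi_i$ is continuous, is $C^1$ off a finite set, and has an integrable gradient. Hence it lies in $W^{1,1}$. □

**Proof of Lemma 4.4.** If atom $i$ is not free, move it to an independent uniform position. This does not change $\Gamma_i$. Let $\mathcal I$ consist of $i$ and the free atoms. Given $\mathcal F$, the atoms in $\mathcal I$ are independent and uniform. For the resulting source, (8) gives

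$$\frac{|Q|}m\sum_{j\in\mathcal I}\mathbb E[\Gamma_j(Q)\mid\mathcal F]=\mathbb E\Big[\sum_{j\in\mathcal I,\ x_j\in Q}\sigma_j(u(x_j)-u_Q)\,\Big|\,\mathcal F\Big].$$

All terms on the left are nonnegative. By exchangeability, at least $m/4$ of them equal the $i$-th term.

Since $\mathbb Eb_{\rm fr}=0$, the sum on the right is at most

$$C|Q|\,(1+Z_Q(b_{\rm fr}))\,\big(\operatorname{av}_Q|\nabla u|^p\big)^{1/p}.$$

Here Morrey's inequality accounts for the possible extra atom. The last factor is at most $CK$, which proves the conditional bound. For $Q=\mathbb T_L$, use (17) and Lemma 4.1 instead. □

**Proof of Proposition 4.5.** For a positive free atom $i$, the definitions give

$$w(y)-\Phi_i(y)=w(x_i)-\Phi_i(x_i)+\Gamma_i(x_i,y)-\Gamma_i'(x_i,y), \tag{19}$$

where $\Gamma_i'$ refers to $(b',\xi')$.

(a) Fix one such atom and put $\Psi=\Phi_i-\operatorname{av}\Phi_i$. Since $w$ has mean zero, (19) and Lemma 4.4 give the first bound.

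We claim that $\mathbb E\kappa_i^{1+\eta'}\lesssim1$ for a small $\eta'>0$. Consider the two terms in the first bound of (18). By exchangeability and Jensen's inequality, the $(1+\eta')$-th moment of the first term is at most

$$C\,\mathbb E\operatorname{av}\Big(|b|(B_1(\cdot))\,(1+|G|+|G'|)^{p(1+\eta')}\Big).$$

This is bounded by Lemma 4.2 and Hölder's inequality. For the second term, $N_i$ has bounded moments and $\mathbb P(\varrho_i<\varrho)\lesssim\varrho^d$. Since $2-\gamma<d$, the claim follows.

The balls $B^i$ are disjoint, so exchangeability also gives $\mathbb ED_i\le4\,\mathbb E\operatorname{av}D$. Choose $s>1$ with $s/(2-s)=1+\eta'$. The atom $x_i$ is uniform and independent of the function $\Phi_i$. Hence (6) gives

$$\mathbb E\operatorname{av}|\nabla\Psi+\xi'-\xi|^s\lesssim\mathbb E(\kappa_iD_i)^{s/2}\lesssim(\mathbb ED_i)^{s/2}.$$

This proves (a).

(b) By (19) and Poincaré's inequality,

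$$\operatorname{av}_Q|w-w_Q|\lesssim r\operatorname{av}_Q|\nabla\Phi_i|+\operatorname{av}_Q(\Gamma_i+\Gamma_i')(x_i,\cdot).$$

Multiply by $1_{\{x_i\in Q\}}$, take expectations, and sum over the positive free atoms. Let $N$ be the number of these atoms in $Q$. Since the function $\Phi_i$ does not depend on $x_i$, (6) gives

$$\mathbb E\big[N\operatorname{av}_Q|w-w_Q|\big]\lesssim r\,\mathbb E\sum_{x_i\in Q}(\kappa_iD_i)^{1/2}+\frac{|Q|}m\sum_i\mathbb E\big(\Gamma_i(Q)+\Gamma_i'(Q)\big).$$

The last term is $\preceq|Q|$ by Lemma 4.4. By (7), $\mathbb E\sum_{x_i\in Q}\kappa_i\preceq|Q|$. Also $\sum_{x_i\in Q}D_i\le\int_{Q^+}(D+g^2+g'^2)$. By the Cauchy–Schwarz inequality, the right side is therefore $\preceq|Q|$ times the asserted bound.

Fix $\epsilon>0$. If $r\ge L^\epsilon$, then $N\ge|Q|/8$ outside an event of probability at most $e^{-|Q|/32}$, and we may divide by $|Q|$. If $r<L^\epsilon$, we use $\operatorname{av}_Q|w-w_Q|\lesssim rK$. □

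**Proof of Proposition 4.6.** Put $\lambda=R^{d-2}$, $g'=\lambda(1_Q/|Q|-1/m)$, and $b'=b+g'$. Use the same tilt for both sources. We have $|g'|\le R^{-2}$ and $\int g'^2\le\lambda$. The gradient of the Green function of $\mathbb T_L$ is $O(|x|^{1-d})$, so $|\nabla\Delta^{-1}g'|\lesssim1/R$. Hence $b'$ is admissible.

Put $\Phi=\mathcal E(b',\xi)-\mathcal E(b,\xi)$. Using each maximizer as a competitor for the other problem, and then (3), gives

$$\lambda u_Q\le\Phi\le\lambda u'_Q,\qquad\int D=\lambda w_Q.$$

Let $X=\mathbb E\int D$. Join $Q$ to $\mathbb T_L$ by nested cubes of sides $\min\{2^kR,L\}$, and apply Proposition 4.5(b) on each of them. Since $w$ has mean zero,

$$X=\lambda\,\mathbb Ew_Q\preceq\lambda+\lambda^{1/2}(X+\lambda)^{1/2}.$$

Therefore $X\preceq\lambda$, and

$$\mathbb E|\Phi/\lambda-u_Q|\le X/\lambda\preceq1. \tag{20}$$

Let $i\in\mathcal S$ be distributed on the cube $Q_i$. The Sobolev–Poincaré inequality, (6) and Hölder's inequality give

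$$\operatorname{Var}_{x_i}\Phi\lesssim r^2\big(\operatorname{av}_{Q_i}|\nabla\Phi_i|^{2d/(d+2)}\big)^{(d+2)/d}\lesssim r^2\big(\operatorname{av}_{Q_i}\kappa_i^{d/2}\big)^{2/d}\operatorname{av}_{Q_i}D_i,$$

where the averages are in the variable $x_i$. By (7) and the lower bound on the density of $x_i$, it follows that $\mathbb E\operatorname{Var}_{x_i}\Phi\lesssim r^2\,\mathbb E[K^CD_i]$. The Efron–Stein inequality, disjointness of the balls $B^i$, and (5) now give

$$\mathbb E(\Phi-\mathbb E_{\mathcal S}\Phi)^2\lesssim r^2\,\mathbb E\Big[K^C\int(D+g'^2)\Big]\preceq r^2\lambda.$$

Together with (20), this yields

$$\mathbb E|u_Q-\mathbb E_{\mathcal S}u_Q|\preceq1+r\lambda^{-1/2}=1+rR^{1-d/2}.\qquad\square$$
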